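\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sigmoid}{sigmoid}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{On the Global Convergence of Relativistic GANs}
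\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The objectives of Relativistic GANs are known to be divergences, but their training is only known to converge locally. We prove that it converges globally in function space. The generator transports its samples, the critic carries the $R_1$ gradient penalty, and both follow the gradient of the zero-sum objective simultaneously, in continuous time. The data may have any smooth positive density on a torus of any dimension. From every initialization with finite Kullback--Leibler (KL) divergence and finite penalty, and for \emph{every} ratio of learning rates, global weak solutions exist and all of them converge to the data distribution in total variation. The theorem covers the mini-batch objectives of the four relativistic variants, and the standard GAN, with the log-sigmoid loss. For losses that do not saturate, we show that the KL divergence decays exponentially under a log-Sobolev inequality, at a rate with no explicit dependence on the dimension. The mechanism is a Lyapunov function: the KL divergence of the generator plus a multiple of the gradient penalty of the critic.
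\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) \citep{GAN} learns a distribution $\PP$ through a game. A critic scores real and generated samples, and a generator moves its samples toward higher scores. The usual justification is that the best critic measures a divergence between $\PP$ and the generated distribution $\QQ$.

Relativistic GANs (RGANs) \citep{RGAN} use only differences between scores. \citet{RfDiv} proved that their objectives are divergences, and also explained why such a result is not enough. A divergence describes an optimal critic, which training never has, and nothing guarantees that training produces a converging sequence of distributions. That paper leaves open the mechanism that makes training stable. The question has gained weight since \citet{R3GAN} built a leading image generator on a relativistic loss with gradient penalties.

Existing guarantees for general data distributions are mainly of three kinds. The first is local: training converges if it starts near equilibrium \citep{NK,Mescheder}. \citet{R3GAN} extended this to RGANs, and \citet{Khrulkov} solved the linearized dynamics in function space. The second is global but assumes an optimal critic. This includes the landscape theorem of \citet{Sun} for RGANs, the Jensen--Shannon flow of \citet{HZ}, and the Coulomb flow of \citet{Chizat}. The third changes the game. \citet{YangE} let the generator update its density directly, which gives linear dynamics. For entropy-regularized mixed strategies, convergence is global when the two time scales are well separated \citep{Lu}; otherwise it is local and can fail globally (see \citet{AnWang} for a review).

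We study the full nonlinear dynamics whose linearization was analyzed by \citet{Khrulkov}. To our knowledge, we give the first global convergence theorem for these dynamics, for either relativistic or standard GANs. Our contributions are as follows:
\begin{enumerate}
\item We find a Lyapunov function for simultaneous gradient descent--ascent. It is valid for every concave objective and every ratio of learning rates.
\item We construct global weak solutions in every dimension.
\item We prove that every solution converges to the data distribution in total variation, so the relativistic divergence being trained tends to zero.
\item For relativistic objectives that do not saturate, we prove an exponential rate in KL divergence with no explicit dependence on the dimension.
\end{enumerate}

\section{Background}

Let $\cX$ be a flat torus of dimension $d$, and let $d\PP=e^{-V}dx$ be a probability measure with $V$ smooth. An integral with no measure shown is taken over $\cX$ against $\PP$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\PP)$ and $L^1(\PP)$. We set
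\[
\dv v=\nabla\cdot v-\nabla V\cdot v,\qquad L=\dv\nabla ,
\]
so that $\int h\dv v=-\int\nabla h\cdot v$. The generated distribution is described by its density $r=d\QQ/d\PP$. Thus $\KL(\QQ\|\PP)=\int r\log r$, $\TV(\QQ,\PP)=\frac12\|r-1\|_1$ and $\Hel^2(\QQ,\PP)=\|\sqrt r-1\|^2$.

\subsection{Relativistic GANs}

Training uses mini-batches $x_1,\dots,x_k\sim\PP$ and $y_1,\dots,y_k\sim\QQ$, all independent. For a critic $C:\cX\to\RR$, the expected objective has the form
\[
\Phi(\QQ,C)=\EE\,F\big(C(x_1),\dots,C(x_k),\,C(y_1),\dots,C(y_k)\big).
\]
Write $u$ and $w$ for the vectors of real and fake scores, and $\bar u$ and $\bar w$ for their means. The paired, average, one-way and centered RGANs of \citet{RfDiv}, and the standard symmetric GAN, are given by
\begin{align*}
F^{Rp}&=\tfrac2k\textstyle\sum_i f(u_i-w_i),
&F^{Ra}&=\tfrac1k\textstyle\sum_i\big[f(u_i-\bar w)+f(\bar u-w_i)\big],\\
F^{Ralf}&=\tfrac2k\textstyle\sum_i f(u_i-\bar w),
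&F^{Rc}&=\tfrac1k\textstyle\sum_i\big[f(u_i-\tfrac{\bar u+\bar w}2)+f(\tfrac{\bar u+\bar w}2-w_i)\big],\\
F^{Sy}&=\tfrac1k\textstyle\sum_i\big[f(u_i)+f(-w_i)\big].
\end{align*}
We treat them together.

\begin{definition}\label{def:F}
A smooth concave function $F:\RR^{2k}\to\RR$ is \emph{admissible} if $F(0)=0$, its derivatives of orders one to three are bounded, $b_*:=\sum_i\partial_{u_i}F(0)>0$, and one of the following holds:
\begin{itemize}
\item[(R)] $F$ is unchanged when the same constant is added to all $2k$ scores;
\item[(S)] the function $\psi(c)=F(c,\dots,c)$ satisfies $\psi'(0)=0$ and $\psi''(0)<0$.
\end{itemize}
\end{definition}

In case (R) we have $\psi=0$. In both cases, therefore, $-\sum_j\partial_{w_j}F(0)=b_*$.

Let $f$ be smooth and concave, with $f(0)=0$, $f'(0)>0$ and three bounded derivatives. Then the four relativistic objectives are admissible of type (R), and $F^{Sy}$ is admissible of type (S) if $f''(0)<0$. The main example is the log-sigmoid loss $f_S(z)=\log\sigmoid(z)+\log2$. The finite-batch bias of the average and centered estimators is part of $\Phi$, so our results account for it.

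\subsection{Simultaneous gradient descent--ascent}

The generator $G$ maps latent noise to samples with law $\QQ$. With the $R_1$ penalty \citep{Roth,Mescheder}, the game is
\begin{equation}\label{eq:game}
\min_G\max_C\ \Phi(\QQ,C)-\frac\gamma2\|\nabla C\|^2,\qquad\gamma>0 .
\end{equation}
Its gradients involve the weights of a real and of a fake sample whose score is $c$:
\[
a(c)=\sum_i\EE\big[\partial_{u_i}F\big|_{u_i=c}\big],\qquad
b(c)=-\sum_j\EE\big[\partial_{w_j}F\big|_{w_j=c}\big].
\]
Each expectation is over the other $2k-1$ scores, so the functions $a$ and $b$ depend on $(\QQ,C)$. For example, $F^{Rp}$ gives $a(c)=2\EE_\QQ f'(c-C)$ and $b(c)=2\EE_\PP f'(C-c)$. For admissible $F$, there is a constant $A$ such that, for all $(\QQ,C)$,
\begin{equation}\label{eq:ab}
a'\le0\le b',\qquad |a|,\,|b|,\,|a'|,\,|b'|\le A .
\end{equation}
When no argument is shown, $a,b,a',b'$ are evaluated at $C(x)$.

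The derivative of $\Phi$ with respect to the critic, in the direction $h$, is $\int(a-rb)h$. The gradient of $\Phi$ with respect to $G$, in $L^2$ of the latent distribution, is $-(b\nabla C)\circ G$. As in \citet{Khrulkov}, the critic takes its gradient in $L^2(\PP)$. We give the generator learning rate $1$ and the critic learning rate $1/\tau$. Then $\partial_tG=v\circ G$, and training is described by
\begin{align}
\partial_tr+\dv(rv)&=0,\qquad v=b\nabla C,\label{eq:gen}\\
\tau\,\partial_tC&=a-rb+\gamma LC.\label{eq:crit}
\end{align}
We will often use
\begin{equation}\label{eq:divv}
\dv v=b\,LC+b'|\nabla C|^2 .
\end{equation}
An optimal critic corresponds to $\tau=0$. We allow every $\tau>0$, so the critic may be arbitrarily slow. The game is not convex in $G$, so the theory of convex--concave games does not apply.

\section{Global Convergence}

\subsection{A Lyapunov function}

Define the \emph{energy} and the \emph{dissipation} by
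\[
\cE=\KL(\QQ\|\PP)+\frac\tau2\|\nabla C\|^2,\qquad
\cI=\gamma\|LC\|^2+\int r\,b'\,|\nabla C|^2 .
\]

\begin{proposition}\label{prop:energy}
Along a smooth solution of \eqref{eq:gen}--\eqref{eq:crit} with $r>0$, we have $\cE'=-\cI+\int a'|\nabla C|^2\le-\cI$.
\end{proposition}

\begin{proof}
Integration by parts gives $\frac{d}{dt}\int r\log r=\int b\,\nabla r\cdot\nabla C$. Differentiating \eqref{eq:crit} in space gives
\[
\frac{d}{dt}\frac\tau2\|\nabla C\|^2=\int(a'-rb')|\nabla C|^2-\int b\,\nabla r\cdot\nabla C-\gamma\|LC\|^2 .
\]
The terms containing $\nabla r$ cancel.
\end{proof}

A lagging critic can push the generator away from the data, but it pays for this with its own gradient norm. For linear $f$ and uniform $\PP$, the system is a model of slow isothermal potential flow \citep{VK}, and $\cE$ is its physical energy. The same functional is used for chemorepulsion \citep{CLM}. What we observe is that it governs GAN training, for nonlinear and nonlocal objectives and for any data distribution.

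The sign comes from a data-processing inequality. Let $\QQ^s$ be the law obtained from $\QQ$ by running the diffusion with generator $L$ for time $s$. This diffusion preserves $\PP$, so Jensen's inequality gives $\Phi(\QQ^s,C)\le\Phi(\QQ,e^{sL}C)$. The derivative at $s=0$ of the left side minus the right side is exactly $\cE'+\gamma\|LC\|^2$. This is a two-player form of the flow interchange of \citet{MMS}.

\subsection{Main theorem}

We do not assume that solutions stay smooth. We read \eqref{eq:gen} in the renormalized sense of \citet{DL}. Let $\cB$ be the set of smooth functions on $[0,\infty)$ that are constant for large arguments.

\begin{definition}\label{def:sol}
A \emph{solution} is a pair $(r_t,C_t)_{t\ge0}$ with $\cE(0)<\infty$ such that:
\begin{enumerate}
\item $r_t$ is a probability density, continuous in $t$ with values in $L^1$. The critic $C_t$ is continuous in $t$ with values in $L^2$, and $C\in L^2(0,T;H^2)$ for all $T$.
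\item Equation \eqref{eq:crit} holds in distributions, and so does, for every $\beta\in\cB$,
\begin{equation}\label{eq:ren}
\partial_t\beta(r)+\dv\big(\beta(r)v\big)=\big(\beta(r)-r\beta'(r)\big)\dv v .
\end{equation}
\item For $s=0$ and every $t\ge s$,
\begin{equation}\label{eq:EI}
\cE(t)+\int_s^t\cI\le\cE(s).
\end{equation}
\end{enumerate}
A solution is \emph{strongly dissipative} if \eqref{eq:EI} also holds for almost every $s>0$ and all $t\ge s$.
\end{definition}

By the chain rule and Proposition~\ref{prop:energy}, a global smooth solution with $r>0$ is a strongly dissipative solution.

\begin{theorem}\label{thm:main}
Let $F$ be admissible and let $\tau,\gamma>0$. Let $\KL(\QQ_0\|\PP)<\infty$ and $C_0\in H^1$. Then:
\begin{enumerate}
\item[(a)] There is a solution starting from $(\QQ_0,C_0)$.
\item[(b)] Along every solution, $\TV(\QQ_t,\PP)\to0$ as $t\to\infty$, and $C_t$ converges in $L^2$ to a constant.
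\item[(c)] Along every solution and for all $T\ge2$,
\[
\frac1T\int_0^T\Hel^2(\QQ_t,\PP)\,dt\le K\,\frac{1+\cE(0)+|\int C_0|}{\log T},
\]
where $K$ depends only on $F$, $\tau$, $\gamma$ and the Poincar\'e constant of $\PP$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:sketch} outlines the argument. Parts (b) and (c) are proved in Appendix~\ref{app:conv}, and part (a) in Appendix~\ref{app:exist}.

Part (b) concerns the generator at time $t$, with no averaging. The initial density may vanish on open sets, so it may miss entire modes of $\PP$, and training recovers all of them. No noise is added to the generator, and no relation between $\tau$ and $\gamma$ is required.

\subsection{Convergence of the divergence}

\citet{RfDiv} showed that the paired divergence is stronger than the Wasserstein distance. Training drives even this stronger quantity to zero.

\begin{corollary}
Suppose also that $F\le M<\infty$, and let $\mathrm D_F(\PP,\QQ)$ be the supremum of $\Phi(\QQ,C)$ over bounded critics. Then $\mathrm D_F(\PP,\QQ_t)\to0$ along every solution. In particular, training the paired RGAN with $f_S$ gives $\mathrm D^{Rp}_{f_S}(\PP,\QQ_t)\to0$.
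\end{corollary}

\begin{proof}
Let $\delta=\TV(\QQ,\PP)$. The distributions $\PP$ and $\QQ$ are mixtures that share a component $\pi$ of weight $1-\delta$. Given that all $2k$ samples come from $\pi$, Jensen's inequality bounds the expectation of $F$ by $\psi(\EE_\pi C)\le0$. Hence $0\le\mathrm D_F(\PP,\QQ)\le2kM\delta$.
\end{proof}

\section{Exponential Convergence}

The bound in Theorem~\ref{thm:main}(c) has to allow for saturation: with $f_S$, a fake sample whose score is very low has a weight close to zero. When the weights stay positive, a much faster rate holds.

\begin{definition}
An admissible objective of type (R) is \emph{$\kappa$-leaky}, for $\kappa>0$, if $a(c)\ge\kappa$ and $b(c)\ge\kappa$ for all $c$, $\QQ$ and $C$.
\end{definition}

The objectives $F^{Rp}$, $F^{Ra}$ and $F^{Ralf}$ are $\kappa$-leaky whenever $f'\ge\kappa/2$, and their constant $A$ can be chosen independently of the batch size. One example is $f(z)=f_S(z)+\kappa z/2$. Another is $f(z)=z$, which gives the Wasserstein loss with the $R_1$ penalty.

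We measure $\PP$ by a log-Sobolev constant $\lambda>0$ and a curvature bound $\mu\ge0$:
\begin{equation}\label{eq:LSI}
\int h^2\log\frac{h^2}{\|h\|^2}\le\frac2\lambda\|\nabla h\|^2\quad\text{for all }h\in H^1,\qquad \nabla^2V\succeq-\mu I .
\end{equation}
Every smooth positive density on the torus satisfies \eqref{eq:LSI} for some $\lambda$ and $\mu$ \citep{BGL}.

\begin{theorem}\label{thm:exp}
Let $F$ be $\kappa$-leaky, let $\tau,\gamma>0$, and assume \eqref{eq:LSI}. There is a constant $K$, depending only on $\kappa,A,\tau,\gamma,\lambda,\mu$, such that:
\begin{enumerate}
\item[(a)] A strongly dissipative solution exists from every initial condition with $\cE(0)<\infty$.
\item[(b)] Every solution satisfies $\int_0^\infty\cE(t)\,dt\le K\cE(0)$.
\item[(c)] Every strongly dissipative solution satisfies, for all $t\ge0$,
\[
\KL(\QQ_t\|\PP)+\frac\tau2\|\nabla C_t\|^2\le e^{1-t/K}\Big(\KL(\QQ_0\|\PP)+\frac\tau2\|\nabla C_0\|^2\Big).
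\]
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:exp} and~\ref{app:exist}. The estimate has the same form as the classical one for Langevin diffusion, although the generator is deterministic and sees the data only through a critic that is still learning. For example, let $\PP$ be a product of $d$ copies of a fixed density, let $\QQ_0$ be uniform, and let $C_0=0$. Then $\lambda$ and $\mu$ do not depend on $d$, and the KL divergence is below $\varepsilon$ after time $O(\log(d/\varepsilon))$.

The penalty cannot be removed. For $f(z)=z$ and $\gamma=0$, the computation in Proposition~\ref{prop:energy} shows that $\cE$ is constant along smooth solutions.

\section{Conclusion}

In function space, relativistic GANs with the $R_1$ penalty learn the data distribution from every initialization of finite energy, whatever the two learning rates are. Their stability comes from the concavity of the objective, through a data-processing inequality. The standard GAN shares this mechanism, so our results do not explain the empirical ranking of the variants. The relativistic form freezes the mean score of the critic, and our proof of the exponential rate uses this.

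The model has limits. It uses continuous time, exact expectations, $L^2$ gradients and a positive data density. \citet{R3GAN} report that neural networks can diverge with $R_1$ alone; by Theorem~\ref{thm:main}, the cause must lie outside this model. We treat the zero-sum game \eqref{eq:game}, and not the non-saturating generator loss or the $R_2$ penalty. The hinge loss must be smoothed, and the least-squares loss given linear tails, to fit Definition~\ref{def:F}. Finally, we have not proved that solutions are unique or smooth, nor that the rate in Theorem~\ref{thm:main}(c) is sharp.

\appendix
\section*{Appendices}

\section{Sketch of the proofs}\label{app:sketch}

The energy inequality makes the critic flat at most times. This is not enough, because $\cI$ vanishes whenever the critic is constant, whatever $\QQ$ is. We must show that the critic cannot stay flat while $r\ne1$.

As in hypocoercivity \citep{Villani}, we use a cross term between the two players. Near a flat critic, $\tau\partial_tC$ is close to $b_*(1-r)$. So, for increasing $\beta$ with $\beta(1)=0$, the quantity $\tau\int\beta(r)\tanh C$ decreases at a rate close to $b_*\int(r-1)\beta(r)$. This quantity is bounded, so $r$ must approach $1$. The errors come from fake samples with unusual scores, and the bound on the KL divergence makes these rare.

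For the exponential rate, the cross term should behave like $\tau\int C\log(1+r)$. Differentiating this exact expression produces $\int C\log(1+r)\,b'|\nabla C|^2$, which we cannot bound by $\cI$. We use instead $\tau\int\!\int_0^C\log(1+r+y^2)\,dy$. The part of this integrand that depends on $r$ is at most $2r$ in absolute value, and this matches the second term of $\cI$.

For existence, we cap the rate at which the generator can compress mass and then remove the cap. The passage to the limit adapts the effective-flux identity of \citet{Lions} and the truncation argument of \citet{Feireisl}.

\section{Proving that training converges}\label{app:conv}

Fix a solution. By \eqref{eq:crit} and \eqref{eq:divv}, both $\partial_tC$ and $\dv v$ are integrable on $[0,T]\times\cX$. We will use the entropy inequality
\begin{equation}\label{eq:ent}
\int gh\le\int g\log g+\log\int e^h\qquad\text{for every probability density }g .
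\end{equation}

\begin{lemma}\label{lem:chain}
Let $U(z,c)$ be either a product $\beta(z)g(c)$, with $\beta\in\cB$ and $g$ smooth, bounded and Lipschitz, or a smooth function with $\partial_zU=0$ for large $z$ and $\partial_cU=0$ for large $|c|$. Then $\int U(r,C)$ is locally absolutely continuous in time, and
\begin{equation}\label{eq:chain}
\frac{d}{dt}\int U(r,C)=\int\partial_cU\,\big(\partial_tC+b|\nabla C|^2\big)+\int(U-r\,\partial_zU)\dv v .
\end{equation}
\end{lemma}

\begin{proof}
In \eqref{eq:ren}, the functions $\beta(r)$ and $r\beta'(r)$ are bounded, $v\in L^2$ and $\dv v\in L^1$. By mollification, we may therefore test \eqref{eq:ren} with any bounded function whose gradient is in $L^2$ and whose time derivative is in $L^1$. Testing with $g(C)$ proves the first case.

In the second case, write
\[
U(z,c)=U(z,0)+U(0,c)-U(0,0)+\int_0^z\!\!\int_0^c\partial_z\partial_cU .
\]
The mixed derivative has compact support. It is a uniform limit of finite sums of products of smooth functions, all supported in one compact set. The corresponding approximations of $U$ are covered by the first case, and they converge uniformly together with $\partial_cU$ and $z\partial_zU$.
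\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Here $K$ denotes constants that depend only on $F,\tau,\gamma$ and the Poincar\'e constant. Set
\[
m=\int C,\qquad\chi(c)=\min(|c|,1),\qquad\eta=\int(1+r)\,\chi(C-m).
\]
The spectral gap of $L$ and \eqref{eq:divv} give
\begin{equation}\label{eq:gap}
\|C-m\|^2+\|\nabla C\|^2+\|LC\|^2\le K\cI,\qquad\|\dv v\|_1\le K(\sqrt\cI+\cI).
\end{equation}
By \eqref{eq:EI}, $\KL(\QQ_t\|\PP)\le\cE(0)$ and $\int_0^\infty\cI\le\cE(0)$.

\medskip\noindent\textbf{\#1} Proof that the scores concentrate around $m$

Let $\theta>0$. Apply \eqref{eq:ent} with $g=r$ and $h=\theta\chi(C-m)$, and use $e^{\theta\chi}\le1+e^\theta\chi$. With \eqref{eq:gap}, this gives
\[
\eta\le\frac{\cE(0)+Ke^\theta\sqrt\cI}{\theta}.
\]
We use this twice: first with $t\to\infty$ followed by $\theta\to\infty$, and then with $\theta=\frac12\log T$ and the Cauchy--Schwarz inequality. We obtain
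\begin{equation}\label{eq:eta}
\lim_{t\to\infty}\int_t^{t+1}\eta=0,\qquad\frac1T\int_0^T\eta\le K\,\frac{1+\cE(0)}{\log T}.
\end{equation}

\medskip\noindent\textbf{\#2} Proof that the mean score is controlled

Each first derivative of $F$ is bounded and Lipschitz. Changing one score by $c$ therefore changes it by at most $K\chi(c)$. By \eqref{eq:crit}, $\tau m'=\int(a-rb)$ is the expectation of the sum of all first derivatives of $F$. Since $\chi$ is subadditive, we get
\begin{equation}\label{eq:lip}
|\tau m'-\psi'(m)|\le K\eta,\qquad|a-b_*|+|b-b_*|\le K\big(\chi(C-m)+\chi(m)+\eta\big).
\end{equation}

In case (R), the first derivatives of $F$ sum to zero, so $m$ is constant. Subtracting it from $C$ gives another solution, and we may assume that $m=0$.

In case (S), concavity and $\psi''(0)<0$ give $\operatorname{sign}(c)\psi'(c)\le-c_0\chi(c)$ for some $c_0>0$. Hence $\tau|m|'\le-c_0\chi(m)+K\eta$. In both cases, therefore,
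\begin{equation}\label{eq:mean}
\int_0^T\chi(m)\le K|m(0)|+K\int_0^T\eta .
\end{equation}
We also claim that $m(t)\to0$ in case (S). Fix $\varepsilon\in(0,1)$. For all large integers $n$, we have $K\int_n^{n+1}\eta\le\min(c_0\varepsilon/2,\tau\varepsilon)$. If $|m|\ge\varepsilon$ throughout $[n,n+1]$, then $|m|$ decreases by at least $c_0\varepsilon/(2\tau)$ over this interval. Otherwise $|m(n+1)|\le2\varepsilon$. So eventually $|m|\le2\varepsilon$ at integer times, and $|m|\le3\varepsilon$ at all times.

\medskip\noindent\textbf{\#3} Proof of the Hellinger bound

Fix a nondecreasing $\beta\in\cB$ with $|\beta|\le1$, $\beta(1)=0$ and $\beta'(1)>0$. Then
\[
\beta(z)^2\le K(\sqrt z-1)^2,\qquad(\sqrt z-1)^2\le K(z-1)\beta(z).
\]
Let $X=\tau\int\beta(r)\tanh C$, so that $|X|\le\tau\min(1,\|C\|)$. Lemma~\ref{lem:chain} and \eqref{eq:gap} give
\[
X'\le\int\beta(r)\tanh'(C)\,(a-rb)+K(\sqrt\cI+\cI).
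\]
By \eqref{eq:lip} and $|\tanh'-1|\le\chi$, the function $\tanh'(C)(a-rb)$ differs from $b_*(1-r)$ by at most $K(\eta+\chi(m))$ in $L^1$. Thus
\begin{equation}\label{eq:cross}
X'+K^{-1}\Hel^2(\QQ_t,\PP)\le K\big(\eta+\chi(m)+\sqrt\cI+\cI\big).
\end{equation}
Averaging over $[0,T]$ and using \eqref{eq:eta} and \eqref{eq:mean} proves (c).

\medskip\noindent\textbf{\#4} Proof of convergence as $t\to\infty$

Fix a smooth $\xi\ge0$ supported in $[-1,2]$ and equal to $1$ on $[0,1]$. Integrate \eqref{eq:cross} in time against $\xi(\cdot-t)$. The right side tends to zero as $t\to\infty$. So does the term containing $X'$, after an integration by parts, because $|X|\le\tau|m|+K\sqrt\cI$. Hence the integral of $\Hel^2$ over $[t,t+1]$ tends to zero, and the same holds for $Y=\int\beta(r)^2$.

Since $\beta^2\in\cB$, Lemma~\ref{lem:chain} gives $|Y'|\le K(\sqrt\cI+\cI)$. The oscillation of $Y$ on $[t,t+1]$ therefore tends to zero, and $Y(t)\to0$. Thus $r_t\to1$ in measure. These are probability densities, so $\|r_t-1\|_1\to0$ by Scheff\'e's lemma.

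Finally, \eqref{eq:crit} and \eqref{eq:lip} give $\|\partial_tC\|_1\le K(\|r-1\|_1+\eta+\chi(m)+\sqrt\cI)$. So the integrals of both $\|C\|_1$ and $\|\partial_tC\|_1$ over $[t,t+1]$ tend to zero, and $\|C_t\|_1\to0$. The critics are bounded in $H^1$, which embeds compactly in $L^2$, so $\|C_t\|\to0$.
\end{proof}

\section{Proving the exponential rate}\label{app:exp}

In this appendix, $K$ depends only on $\kappa,A,\tau,\gamma,\lambda,\mu$. The log-Sobolev inequality gives $L$ a spectral gap of at least $\lambda$, so \eqref{eq:gap} holds. The objective is of type (R), so $\int(a-rb)=0$, and we may assume that $\int C=0$.

\begin{lemma}\label{lem:LSI}
Assume \eqref{eq:LSI}. Let $C\in H^2$ have mean zero, and let $\ell\ge0$ satisfy $\int e^\ell\le4$. Then
\[
\int\ell\,\big(C^2+|\nabla C|^2\big)\le K\|LC\|^2,\qquad\int\ell^2C^2\le K\|LC\|^2 .
\]
\end{lemma}

\begin{proof}
For $h\in H^1$, apply \eqref{eq:ent} with $g=h^2/\|h\|^2$, and then \eqref{eq:LSI}. This gives
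\begin{equation}\label{eq:weight}
\int\ell h^2\le\frac2\lambda\|\nabla h\|^2+\|h\|^2\log4 .
\end{equation}
Bochner's identity gives
\[
\|\nabla^2C\|^2=\|LC\|^2-\int\nabla^2V(\nabla C,\nabla C)\le(1+\mu/\lambda)\|LC\|^2 .
\]
The first claim follows from \eqref{eq:weight} with $h=C$ and $h=|\nabla C|$.

For the second claim, we may assume by homogeneity that $\|C\|=1$. Let $\omega=\log(e+C^2)$, so that $\omega\ge1$ and $\int e^\omega\le4$. Where $\ell>2\omega$, we have $\ell^2C^2\le\ell^2e^{\ell/2}\le8e^\ell$. Hence
\[
\int\ell^2C^2\le4\int\omega^2C^2+32 .
\]
The function $h=C\sqrt\omega$ satisfies $|\nabla h|\le2\sqrt\omega\,|\nabla C|$. Apply \eqref{eq:weight} and then the first claim, both with $\omega$ in place of $\ell$:
\[
\int\omega^2C^2\le K\int\omega\,\big(C^2+|\nabla C|^2\big)\le K\|LC\|^2 .
\]
To finish, note that $1=\|C\|^2\le\lambda^{-2}\|LC\|^2$.
\end{proof}

We need two constructions, both here and in Appendix~\ref{app:exist}. First, fix a concave nondecreasing $\Theta\in\cB$ with $\Theta(z)=z$ on $[0,1]$. Let $\Theta_j(z)=j\Theta(z/j)$, extended to $\RR$ as an odd function. For $z\ge0$, we have $0\le z\Theta_j'\le\Theta_j\le z$.

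Second, let $h$ be smooth and concave on $[0,\infty)$, with $h(0)=0$ and $0\le h'\le1$. Define
\[
U_h(z,c)=\int_0^ch\Big(\frac{z}{1+y^2}\Big)dy .
\]
Since $0\le xh'(x)\le h(x)\le x$, the number $z\partial_zU_h$ lies between $0$ and $U_h$. Therefore
\begin{equation}\label{eq:U}
0\le\partial_cU_h\le h(z),\qquad|\partial_zU_h|\le2,\qquad|U_h-z\partial_zU_h|\le|U_h|\le\min\big(|c|h(z),\,2z\big).
\end{equation}
The truncations $U_h(\Theta_j(z),\Theta_j(c))$ satisfy the same bounds.

\begin{proof}[Proof of Theorem~\ref{thm:exp}(b) and (c)]
Let $\ell=\log(1+r)$, so that $\int e^\ell=2$. Let $U=U_h$ with $h(x)=\log(1+x)$. The cross term is
\[
X=\tau\int\Big(\int_0^C\log(1+r+y^2)\,dy\Big)=\tau\int U(r,C)+\tau\int\Big(\int_0^C\log(1+y^2)\,dy\Big).
\]

\medskip\noindent\textbf{\#1} Proof that $|X|\le K\cE$

We have $0\le\log(1+r+y^2)-\ell\le|y|$ and $\int C=0$. Hence $|X|\le\tau\|C\|\,\|\ell-\log2\|+\tau\|C\|^2$. The claim follows from the Poincar\'e inequality and the scalar inequality $\log^2\frac{1+z}2\le K(z\log z-z+1)$.

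\medskip\noindent\textbf{\#2} Proof that the transport terms are at most $K\cI$

By \eqref{eq:U} and \eqref{eq:divv},
\[
\partial_cU\,b|\nabla C|^2+\big|(U-r\partial_zU)\dv v\big|\le A\ell|\nabla C|^2+A\ell|C||LC|+2rb'|\nabla C|^2 .
\]
By Lemma~\ref{lem:LSI}, the integral of the right side is at most $K\cI$. Moreover, $\ell|\partial_tC|$ and $\log(1+C^2)|\partial_tC|$ are integrable on $[0,T]\times\cX$, by \eqref{eq:crit} and \eqref{eq:ent}. We may thus apply Lemma~\ref{lem:chain} to the truncations of $U$ and use dominated convergence, which proves \eqref{eq:chain} for $U$. The second term of $X$ involves only $C$, and we differentiate it by the ordinary chain rule in time. The result is
\[
X'\le\int\log(1+r+C^2)\,(a-rb+\gamma LC)+K\cI .
\]
Now $0\le\log(1+r+C^2)-\ell\le\min\big(|C|,\,C^2/(1+r)\big)$. Replacing the logarithm by $\ell$ therefore costs at most $A\|C\|^2+\gamma\|C\|\|LC\|$, and
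\begin{equation}\label{eq:X2}
X'\le\int\ell\,(a-rb+\gamma LC)+K\cI .
\end{equation}

\medskip\noindent\textbf{\#3} Proof that $X'\le-\cE/K+K\cI$

At a fixed time, let $\rho=a(0)/b(0)\in[\kappa/A,A/\kappa]$. Set
\[
\tilde\ell=\ell-\log(1+\rho),\qquad J=\int(r-\rho)\,\tilde\ell .
\]
The function $\log(1+z)$ is increasing and $1$-Lipschitz, so $(r-\rho)\tilde\ell\ge\tilde\ell^2$. Since $a-rb+\gamma LC$ has mean zero, we may replace $\ell$ by $\tilde\ell$ in \eqref{eq:X2}. Write $a-rb=-b(r-\rho)+(a-\rho b)$. The choice of $\rho$ gives $|a-\rho b|\le A(1+\rho)|C|$. Thus
\[
X'\le-\kappa J+K\sqrt J\sqrt\cI+K\cI\le-\frac\kappa2J+K\cI .
\]
For $z\ge0$ and $\rho\in[\kappa/A,A/\kappa]$, we have
\[
z\log\frac z\rho-z+\rho\le K(z-\rho)\log\frac{1+z}{1+\rho}.
\]
Indeed, the ratio of the two sides extends continuously across $z=\rho$ and has a finite limit as $z\to\infty$, uniformly in $\rho$. Taking $z=r$ and integrating gives
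\[
KJ\ge\KL(\QQ\|\PP)+\rho-1-\log\rho\ge\KL(\QQ\|\PP).
\]
Since $\|\nabla C\|^2\le K\cI$, the claim follows.

\medskip\noindent\textbf{\#4} Proof of the decay

Let $s$ be a time from which \eqref{eq:EI} holds. Integrating \#3 and using \#1 gives
\[
Z(s):=\int_s^\infty\cE\le K\cE(s).
\]
For $s=0$, this is (b). For a strongly dissipative solution, it says that $Z\le-KZ'$ almost everywhere, so $Z(s)\le K\cE(0)e^{-s/K}$. If $t\ge K$, then $\cE(t)\le\cE(s)$ for almost every $s\in[t-K,t]$. Hence $\cE(t)\le Z(t-K)/K\le\cE(0)e^{1-t/K}$. If $t<K$, the same bound follows from $\cE(t)\le\cE(0)$.
\end{proof}

\section{Proving that solutions exist}\label{app:exist}

We use two standard results.

\emph{Parabolic estimates} \citep[Chapters 3 and 5]{Lunardi}. On bounded time intervals,
\[
\|\nabla e^{sL}h\|_\infty\le Ks^{-1/2}\|h\|_\infty,\qquad
\|\nabla^2e^{sL}h\|_\infty\le K\min\big(s^{-1}\|h\|_\infty,\ s^{-3/4}\|h\|_{C^{1/2}}\big).
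\]
If $\tau\partial_tC=\gamma LC+S$ with smooth initial data, and $S$ is continuous and uniformly $C^{1/2}$ in space, then $\partial_tC$ and $\nabla^2C$ are continuous and $\|C_t\|_{C^{2,1/2}}\le K(1+\sup_{s\le t}\|S_s\|_{C^{1/2}})$.

\emph{Renormalization}, which follows from the commutator lemma of \citet{DL}. Let $y\in L^\infty$, $v\in L^1(0,T;W^{1,1})$ and $p\in L^1$ satisfy $\partial_ty+\dv(yv)=p$. Then $y$ has a representative that is continuous from $[0,T]$ to $L^1$, and for smooth $\beta$,
\begin{equation}\label{eq:DL}
\partial_t\beta(y)+\dv(\beta(y)v)=\big(\beta(y)-y\beta'(y)\big)\dv v+\beta'(y)\,p .
\end{equation}

\subsection{The approximate problem}

For an integer $n$, we keep \eqref{eq:crit} and replace \eqref{eq:gen} by
\begin{equation}\label{eq:approx}
\partial_tr+\dv(rv)=-\sigma r,\qquad\sigma=(-\dv v-n)_+ .
\end{equation}
Mass may now decrease. We define $a$ and $b$ by the same integrals, taken against $\PP$ and the sub-probability $r\PP$. Then \eqref{eq:ab} still holds. The initial data are $e^{L/n}r_0$ and $e^{L/n}C_0$. They are smooth, the first is positive, and they converge to $(r_0,C_0)$ in $L^1\times H^1$. Their energy is at most $\cE(0)$.

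\begin{lemma}\label{lem:approx}
The system \eqref{eq:crit}, \eqref{eq:approx} has a solution on $[0,n]$ for which $r$ is continuous and positive, and $\partial_tC$ and $\nabla^2C$ are continuous.
\end{lemma}

\begin{proof}
Along the flow of $v$, equation \eqref{eq:approx} reads $\dot r=r\min(-\dv v,n)$. So its solution satisfies $0<r\le R:=e^{n^2}\max e^{L/n}r_0$ and $\int r\le1$.

Let $[\cdot]$ be the $C^{1/2}$ seminorm in space. Let $N(t)$ be an increasing function, chosen below, with $N(0)=e+[e^{L/n}r_0]$. In this proof, $K$ may depend on $n$ and the data, but not on $N$. Let $\mathcal K$ be the set of continuous functions $\tilde r$ on $[0,n]\times\cX$ with
\[
0\le\tilde r\le R,\qquad\int\tilde r_t\le1,\qquad[\tilde r_t]\le N(t).
\]
This set is convex and closed in the uniform norm.

Given $\tilde r\in\mathcal K$, solve \eqref{eq:crit} with $\tilde r$ in place of $r$. The source $S=a-\tilde rb$ is bounded by $K$ and is Lipschitz in $(\tilde r,C)$ for the uniform norm. So there is a unique mild solution, and it depends continuously on $\tilde r$. The parabolic estimates give $\|\nabla C\|_\infty\le K$, then $\|S_t\|_{C^{1/2}}\le KN(t)$, and then $\|C_t\|_{C^{2,1/2}}\le KN(t)$. Splitting Duhamel's integral at $s=N(t)^{-4}$ gives $\|\nabla^2C_t\|_\infty\le K\log N(t)$. The field $v=b\nabla C$ therefore satisfies
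\[
\|\nabla v_t\|_\infty\le K\log N(t),\qquad[\dv v_t]\le KN(t).
\]

Let $r$ solve \eqref{eq:approx} for this field. For two trajectories $x(t)$ and $y(t)$, the quotient $q=|r_t(x)-r_t(y)|/|x-y|^{1/2}$ satisfies
\[
q'\le(n+\|\nabla v\|_\infty)\,q+R\,[\dv v]\le K(q+N)\log N .
\]
Choose $N$ with $N'=2KN\log N$. Gronwall's inequality gives $q\le N$, so $r\in\mathcal K$.

The functions $r$ obtained in this way are uniformly H\"older in space and uniformly Lipschitz along trajectories of bounded speed. They form a relatively compact set. If $\tilde r$ converges uniformly, then $C$ converges in $C^2$ uniformly in time, by interpolation, and so $r$ converges uniformly. Schauder's theorem now gives a fixed point of $\tilde r\mapsto r$.
\end{proof}

\subsection{Passing to the limit}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $(r_n,C_n)$ be the solution from Lemma~\ref{lem:approx}. We work on $[0,T]$, write $\iint$ for integrals over $[0,T]\times\cX$, and extract subsequences diagonally in $T$. Constants may depend on everything except $n$ and $j$.

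\medskip\noindent\textbf{\#1} Uniform bounds

Changing variables along the flow shows that $(r_n,C_n)$ satisfies \eqref{eq:ren} with the extra term $-\sigma_nr_n\beta'(r_n)$ on the right. It also satisfies \eqref{eq:chain}, for every $U$ that is smooth for $z>0$, with the extra term $-\int\sigma_nr_n\partial_zU$.

Let $\varphi(z)=z\log z-z+1\ge0$ and $\cE_n=\int\varphi(r_n)+\frac\tau2\|\nabla C_n\|^2$. Taking $U=\varphi(z)$, and multiplying \eqref{eq:crit} by $-LC_n$, gives
\[
\cE_n'\le-\cI_n-\int\sigma_nr_n\log r_n .
\]
By \eqref{eq:divv} and $b'\ge0$, we have $\sigma_n\le(A|LC_n|-n)_+\le A^2(LC_n)^2/n$. So $\int\sigma_n\le\varepsilon_n\cI_n$ with $\varepsilon_n=A^2/(\gamma n)$. Since $-z\log z\le1$,
\begin{equation}\label{eq:EIn}
\cE_n(t)+\int_s^t\Big((1-\varepsilon_n)\cI_n+\int\sigma_nr_n\log_+r_n\Big)\le\cE_n(s).
\end{equation}
For large $n$ and every $M>1$, it follows that $\iint\sigma_nr_n\le KM\varepsilon_n+\cE(0)/\log M$. Hence $\iint\sigma_nr_n\to0$, and the mass of $r_n(t)$ tends to $1$ uniformly in $t$.

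\medskip\noindent\textbf{\#2} Compactness

By \eqref{eq:EIn}, the functions $r_n(t)$ are uniformly integrable, and $C_n$ is bounded in $L^\infty(0,T;H^1)\cap L^2(0,T;H^2)$. The mean of $C_n$ is bounded because its derivative is at most $2A/\tau$. By \eqref{eq:crit}, $\partial_tC_n$ is bounded in $L^2(0,T;L^1)$ and uniformly integrable in space-time. The Aubin--Lions lemma \citep{Simon} gives a subsequence with
\[
C_n\to C\quad\text{in }C([0,T];L^2)\cap L^2(0,T;H^1),\qquad LC_n\rightharpoonup LC\quad\text{in }L^2 .
\]
By \eqref{eq:divv}, the sequence $\dv v_n$ is then uniformly integrable.

The renormalized equation now makes $\beta(r_n(t))$ weakly equicontinuous in $t$, for each $\beta\in\cB$. Apply the Arzel\`a--Ascoli theorem to a countable dense family of $\beta$. Along a subsequence, $r_n(t)$ then generates a Young measure $\nu_{t,x}$ for every $t$. Write $\av g=\int g\,d\nu_{t,x}$. By uniform integrability, $g(r_n(t))\rightharpoonup\av g$ in $L^1$ for every continuous $g$ of at most linear growth. Let $r$ be the mean of $\nu$. Then $\int r_t=1$.

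We repeatedly use the following fact. If one sequence converges weakly in $L^1$ and another converges boundedly in measure, then their product converges weakly in $L^1$ to the product of the limits.

This fact shows that, for every $t$, the laws of $C_n$ under $\PP$ and under $r_n\PP$ converge weakly to the laws of $C$ under $\PP$ and $r\PP$. So the functions $a_n,b_n,b_n'$ converge pointwise on $\RR$ to $a,b,b'$. They are uniformly Lipschitz, so after composition with $C_n$ they converge boundedly in measure. Consequently $v_n\to v$ in $L^2$, and \eqref{eq:crit} holds in the limit. Note that $v\in L^1(0,T;W^{1,1})$.

By convexity, $\cE(t)\le\liminf\cE_n(t)$ for every $t$. Also $\int_s^t\cI\le\liminf\int_s^t\cI_n$; for the second term of $\cI$, replace $b_n'|\nabla C_n|^2$ by its minimum with $M$, pass to the limit, and let $M\to\infty$. Thus \eqref{eq:EI} holds for $s=0$. It remains to prove \eqref{eq:ren} and the continuity of $r$ in time.

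\medskip\noindent\textbf{\#3} The effective-flux identity

For $\zeta\in\cB$, define
\[
\Cov(\zeta)=\av{z\zeta}-r\av\zeta=\frac12\int\big(\zeta(z)-\zeta(z')\big)(z-z')\,d\nu(z)\,d\nu(z').
\]
Let $\xi$ be smooth and compactly supported in $(0,T)\times\cX$, and let $g_n=\tanh(C_n-C)$. Test the equation for $\zeta(r_n)$ with $\xi g_n$, as in Lemma~\ref{lem:chain}. We have $g_n\to0$ boundedly in measure and in $L^2(0,T;H^1)$, while $\dv v_n$ is uniformly integrable and $\sigma_nr_n\to0$ in $L^1$. Every term that does not contain $\partial_tg_n$ therefore tends to zero. Hence
\[
\iint\xi\,\zeta(r_n)\tanh'(C_n-C)\,\partial_t(C_n-C)\to0 .
\]
By the uniform integrability of $\partial_tC_n$, we may replace $\tanh'(C_n-C)$ by $1$. Substituting \eqref{eq:crit} for both $C_n$ and $C$ gives
\begin{equation}\label{eq:flux}
\gamma\,\zeta(r_n)(LC_n-LC)\rightharpoonup b\Cov(\zeta).
\end{equation}
The left side is bounded in $L^2$, so the convergence is weak in $L^2$. With \eqref{eq:divv}, we obtain
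\begin{equation}\label{eq:flux2}
\zeta(r_n)\dv v_n\rightharpoonup\av\zeta\dv v+\gamma^{-1}b^2\Cov(\zeta)\quad\text{in }L^1 .
\end{equation}

Let $\Sigma\in[0,\infty]$ be the variance of $\nu$. Since $\Theta_j$ is nondecreasing and $1$-Lipschitz, its variance under $\nu$ is at most $\Cov(\Theta_j)$. Also $\Cov(\Theta_j)\le r\sup\Theta_j$ is integrable. By \eqref{eq:flux} and the Cauchy--Schwarz inequality,
\[
\iint b^2\Cov(\Theta_j)=\gamma\lim_n\iint b\,\big(\Theta_j(r_n)-\av{\Theta_j}\big)(LC_n-LC)\le K\Big(\iint b^2\Cov(\Theta_j)\Big)^{1/2}.
\]
Fatou's lemma, with the convention $0\cdot\infty=0$, gives
\begin{equation}\label{eq:var}
b^2\Sigma\in L^1 .
\end{equation}

\medskip\noindent\textbf{\#4} Proof that the limit is renormalized

Let $y_j=\av{\Theta_j}$ and $\zeta_j=\Theta_j-z\Theta_j'\in\cB$. The functions $\zeta_j$ vanish on $[0,j]$, satisfy $0\le\zeta_j\le\Theta_j$, and have a common Lipschitz constant. Passing to the limit in the equation for $\Theta_j(r_n)$ with \eqref{eq:flux2} gives
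\[
\partial_ty_j+\dv(y_jv)=p_j:=\av{\zeta_j}\dv v+\gamma^{-1}b^2\Cov(\zeta_j).
\]
So $y_j$ satisfies \eqref{eq:DL}. It is weakly continuous in time, so it equals its $L^1$-continuous representative. By uniform integrability, $y_j(t)\to r_t$ in $L^1$ uniformly in $t$. Hence $r$ is continuous in $L^1$, and its initial value is $r_0$.

Fix $\beta\in\cB$ and let $j\to\infty$. The function $\beta'(y_j)\av{\zeta_j}$ tends to zero almost everywhere. It is bounded uniformly in $j$, because $\av{\zeta_j}\le y_j$ and $\beta'$ has compact support. Also $|\Cov(\zeta_j)|\le K\Sigma$, and $\Cov(\zeta_j)\to0$ wherever $\Sigma<\infty$. By \eqref{eq:var} and dominated convergence, $\beta'(y_j)p_j\to0$ in $L^1$. Thus \eqref{eq:DL} converges to \eqref{eq:ren}.
\end{proof}

\subsection{Strong dissipation for leaky objectives}

\begin{proof}[Proof of Theorem~\ref{thm:exp}(a)]
We show that the solution just constructed is strongly dissipative. It suffices to prove that $\varphi(r_n)\to\varphi(r)$ in $L^1([0,T]\times\cX)$. Then, along a subsequence, $\cE_n(s)\to\cE(s)$ for almost every $s$, and \eqref{eq:EIn} gives \eqref{eq:EI} from each such $s$.

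\medskip\noindent\textbf{\#1} Proof that $r_n\to r$ in measure

Define $\Lambda_j$ by $\Lambda_j(0)=\Lambda_j'(0)=0$ and $\Lambda_j''(z)=\Theta_j'(z)/(z+1/j)$. It is the sum of a linear function and an element of $\cB$. Let $\pi_j=z\Lambda_j'-\Lambda_j\in\cB$. Then $\pi_j(0)=0$, $0\le\pi_j'\le1$, and $\pi_j(z)\to z$ as $j\to\infty$.

Integrate the renormalized equations for $r_n$ and for $r$, subtract them, and use \eqref{eq:flux2}. The linear part of $\Lambda_j$ cancels, and we get
\[
\int\big(\av{\Lambda_j}-\Lambda_j(r)\big)\Big|_t=\int_0^t\!\!\int\Big(\big(\pi_j(r)-\av{\pi_j}\big)\dv v-\gamma^{-1}b^2\Cov(\pi_j)\Big).
\]
We have $\Cov(\pi_j)\ge0$. The factor $\pi_j(r)-\av{\pi_j}$ tends to zero pointwise and is at most $\min(\sqrt\Sigma,r)$ in absolute value. Its product with $\dv v$ is dominated by $|b|\sqrt\Sigma\,|LC|+rb'|\nabla C|^2$, which is integrable by \eqref{eq:var}. So the upper limit of the right side is at most zero.

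By Jensen's inequality, the left side is nonnegative. It is nondecreasing in $j$, because $\Lambda_{j+1}-\Lambda_j$ is convex. It therefore vanishes for all $j$. Since $\Lambda_j$ is strictly convex on $[0,j]$, the measure $\nu$ is a point mass almost everywhere. This proves the claim.

\medskip\noindent\textbf{\#2} Proof that $\varphi(r_n)$ is uniformly integrable

The mass of $r_n$ tends to $1$, so $b_n\ge\kappa/2$ for large $n$. Let $\theta=1/(d+2)$. Since $\int r_n\le1$, H\"older's inequality and the embedding of $H^1$ in $L^{2(d+2)/d}$ give
\[
\|r_n^\theta g\|\le K\|g\|_{H^1}.
\]
Let $h(x)=(1+x)^\theta-1\le x^\theta$. Apply the approximate form of \eqref{eq:chain} to $U_h$, substitute \eqref{eq:crit}, and use \eqref{eq:U}:
\begin{align*}
\frac\kappa{2\tau}\iint r_n\,h\Big(\frac{r_n}{1+C_n^2}\Big)\le4&+K\iint r_n^\theta\big(1+|LC_n|+|\nabla C_n|^2+|C_n||LC_n|\big)\\
&+2\iint\big(r_nb_n'|\nabla C_n|^2+\sigma_nr_n\big).
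\end{align*}
The right side is bounded, by \eqref{eq:EIn} and the previous inequality with $g=1$, $g=C_n$ and $g=|\nabla C_n|$. Next, multiplying \eqref{eq:crit} by $|C_n|$ and integrating gives $\iint r_n|C_n|\le K$.

Finally, separating the cases $z\ge(1+c^2)^2$ and $z<(1+c^2)^2$ shows that
\[
z^{\theta/2}\le1+|c|+h\Big(\frac z{1+c^2}\Big).
\]
Hence $\iint r_n^{1+\theta/2}\le K$, so $\varphi(r_n)$ is uniformly integrable. Together with \#1, this gives $\varphi(r_n)\to\varphi(r)$ in $L^1$.
\end{proof}

\end{document}
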